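\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=1.3in,right=1.3in,top=1.25in,bottom=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Proof That the DA-TTC Match\\ Is in the Unified Core}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{doe2025} studies finite school choice problems in which students have strict preferences and each school has a weak between-group priority, refined by a strict within-group priority.
His main theorem states that Deferred Acceptance followed by a restricted Top Trading Cycles stage, the DA-TTC, yields a match in the unified core.
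I give a short, self-contained proof of this theorem for arbitrary capacities and priority groups.
The original proof assigns an owner to each seat that a blocking coalition takes and builds a new cycle out of these owners.
Mine needs neither construction.
It follows the cycles that the algorithm has already executed through one school, and finds that they leave no room for the coalition's deviation.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a public school has more applicants than seats, a priority order decides who is admitted.
A district may read that order as a guarantee that no student is passed over for someone ranked below her, or as a claim that students are free to exchange.
The first reading leads to the Deferred Acceptance algorithm (DA) and the second to the Top Trading Cycles algorithm (TTC) \citep{as2003}.

\citet{doe2025} lets a district adopt both readings at once.
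Each school sorts the students into ranked groups.
The ranking of the groups is a guarantee, while the ranking inside a group can be traded.
The resulting solution is the \emph{unified core}.
Doe's main theorem says that a match in it is always found by the \emph{DA-TTC}, which runs the DA and then lets the students in each school's lowest admitted group trade their seats.

Two features separate this theorem from the classical core property of the TTC.
A blocking coalition does not come with a list of the seats that it owns.
It may also contain members who gain nothing, which matters when a school has several identical seats.
Doe's proof proceeds by supplying the missing owners.
For each school that the coalition uses, it constructs an injection from the members who go there to the members who were placed there by the DA.
It iterates these injections, shows that the resulting sequence of students is well defined and closes into a cycle, and compares the times at which those students leave the TTC.

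In this paper I prove the same theorem, under the same assumptions, with no injections and no new cycle.
Among the members of a blocking coalition who strictly gain, take one who leaves the TTC first, and let $s$ be the school that she wants.
Every trading cycle through $s$ was executed before she left.
A walk around such a cycle shows that each student on it belongs to the coalition and keeps her assignment.
The coalition must therefore leave at $s$ everyone whom the TTC sent there, and no seat remains for her.

After reviewing earlier work below, I recall the model in Section~\ref{sec:model}.
Section~\ref{sec:analysis} gives the algorithm and the theorem, and Section~\ref{sec:disc} compares the two proofs on an example.
The proofs are written out in the Appendix and rely on no outside result.

\subsection{Related Literature}

The argument draws on three lines of work.

First, the model, the algorithm and the theorem are due to \citet{doe2025}, whose proof is the only earlier one that I know.
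His definitions combine the stability of \citet{gs1962}, applied to coarse priorities as in \citet{ee2008}, with the core of \citet{rtz2022}.
Besides the routine properties of the two stages, I keep one observation from his proof and prove it again: a coalition that moves a student away from her DA assignment must contain the whole lowest admitted group of her new school.
My contribution is the direct route from this observation to the theorem.

Second, the tools on that route are classical.
Looking at the first coalition member to leave is the usual way to analyze Gale's TTC \citep{ss1974}, and its version with capacities underlies the efficiency of the TTC in school choice \citep{as2003}.
Passing coalition membership around a trading cycle is the familiar way to show that the TTC outcome of a housing market with strict preferences withstands coalitions with indifferent members, a result of \citet{rp1977}.

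Third, \citet{st2026} study housing markets with identical copies of houses.
They show that the TTC with fixed tie-breaking selects a core allocation whenever one exists, and they give a market in which none does.
Example~\ref{ex} places that market inside a school choice problem.
It shows why the theorem cannot be obtained just by treating the DA seats as endowments.

\section{Model}\label{sec:model}

This section restates the model of \citet{doe2025}, beginning with the primitives and then turning to the two kinds of block.

\subsection{The Primitives}

A \emph{school choice problem} has finite sets $I$ of students and $S$ of schools, with $q_s\ge 1$ seats at school $s$.
A \emph{match} $\mu$ gives each student $i$ an assignment $\mu(i)\in S\cup\{i\}$, subject to $|\mu^{-1}(s)|\le q_s$ for every school $s$.
Here $\mu(i)=i$ means that $i$ is unmatched.
Student $i$ ranks $S\cup\{i\}$ by a strict order $\succ_i$, whose weak version is $\succsim_i$.
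A coalition $A\subseteq I$ \emph{prefers} $\nu$ to $\mu$ if $\nu(i)\succsim_i\mu(i)$ for all $i\in A$, strictly for at least one.

Each school $s$ ranks $I$ in two ways.
Its \emph{between-group priority} $\succsim_s$ is a weak order, and the indifference classes of this order are the \emph{priority groups} of $s$.
Its \emph{within-group priority} $\succ_s^*$ is a strict order that refines $\succsim_s$, so that $j\succ_s^* i$ implies $j\succsim_s i$.

For $X,Y\subseteq I$, write $X\sim_s Y$ if $X$ and $Y$ contain equally many members of each priority group of $s$.\footnote{Doe's definition asks that each of the two sets can be paired off with the other so that its members are $\succsim_s$ their partners. This is equivalent. Such pairings force $X$ and $Y$ to have equally many students in or above any given group, and subtraction gives equality group by group. Conversely, equal counts allow a pairing within groups.}

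\subsection{Unified Core}

A coalition can claim seats on the strength of either priority.
The first kind of claim uses a vacancy or a higher group.

\begin{definition}
A coalition $A$ can \emph{between-group enforce} a match $\nu$ over $\mu$ if, whenever $i\in A$ and $s=\nu(i)$ is a school, either $|\mu^{-1}(s)|<q_s$ or $i\succ_s j$ for some $j\in\mu^{-1}(s)$.
\end{definition}

The second kind preserves a school's composition by groups, and it can be obstructed by outsiders with better claims.
Let
\[
U_s(i)=\{j\in I : j\sim_s i \text{ and } j\succsim_s^* i\}.
\]
The students in $U_s(i)\setminus A$ are the \emph{within-group interrupters} of $i$ at $s$.

\begin{definition}
A coalition $A$ can \emph{within-group enforce} a match $\nu$ over $\mu$ if every school $s\in\nu(A)$ satisfies
\begin{gather}
\nu^{-1}(s)\sim_s\mu^{-1}(s), \tag{W1}\label{W1}\\
\sum_{i\in A\cap\nu^{-1}(s)}|U_s(i)\setminus A|\;\le\; q_s-|\nu^{-1}(s)|. \tag{W2}\label{W2}
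\end{gather}
\end{definition}

\begin{definition}
A match $\mu$ is in the \emph{unified core} if no coalition can between-group enforce or within-group enforce over $\mu$ a match that it prefers to $\mu$.
\end{definition}

\section{Analysis}\label{sec:analysis}

I describe the two stages of the DA-TTC in turn, record the properties of each that the proof needs, and then state the theorem.

\subsection{The first stage: The Deferred Acceptance Algorithm}

The first stage is the student-proposing DA, run with the strict priorities $\succ_s^*$ (Algorithm~\ref{alg:DA}).

\begin{algorithm}[ht]
\caption{Deferred Acceptance}\label{alg:DA}
\begin{algorithmic}
\State each student $i$ applies to her first choice in $S\cup\{i\}$
\While{some school $s$ has more than $q_s$ current applicants}
\State $s$ keeps the $q_s$ highest under $\succ_s^*$ and rejects the others
\State each rejected student $i$ applies to her next choice in $S\cup\{i\}$
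\EndWhile
\State $\mu_1(i)$ is the last choice to which $i$ applied
\end{algorithmic}
\end{algorithm}

Its output is \emph{individually rational} and \emph{fair}, which are the two assertions of the next lemma.
The Appendix includes the usual short proof.

\begin{lemma}[\citealp{gs1962}]\label{lem:DA}
Every student $i$ has $\mu_1(i)\succsim_i i$.
If $s\succ_i\mu_1(i)$ for a school $s$, then $|\mu_1^{-1}(s)|=q_s$ and $j\succ_s^* i$ for all $j\in\mu_1^{-1}(s)$.
\end{lemma}

\subsection{The second stage: The Top Trading Cycles Algorithm}

For each school $s$ that is nonempty under $\mu_1$, let $G_s$ be the lowest priority group of $s$ that meets $\mu_1^{-1}(s)$.
Call the students in
\[
H_s=G_s\cap\mu_1^{-1}(s)
\]
the \emph{holders} of $s$.
Only holders trade.
They all begin \emph{active}, and a school is \emph{active} for as long as one of its holders is.
Algorithm~\ref{alg:TTC} describes the trading.\footnote{Doe calls $s$ admissible to $i$ when $i\sim_s j$ for some active $j\in\mu_1^{-1}(s)$. This says exactly that $s$ is active and $i\in G_s$.}

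\begin{algorithm}[ht]
\caption{Top Trading Cycles}\label{alg:TTC}
\begin{algorithmic}
\State $\mu_2\gets\mu_1$
\While{some student is active}
\State each active school $s$ points to its $\succ_s^*$-highest active holder
\State each active student $i$ points to her favorite active school $s$ with $i\in G_s$
\State choose any cycle and \emph{execute} it:
\State \quad for each student $i$ on it, set $\mu_2(i)$ to the school she points to and deactivate her
\EndWhile
\end{algorithmic}
\end{algorithm}

An active student $i$ can always point to $\mu_1(i)$.
Hence every round has a cycle, and
\begin{equation}
\mu_2(i)\succsim_i\mu_1(i)\quad\text{for every student } i. \tag{T1}\label{T1}
\end{equation}
A cycle through $s$ deactivates one holder of $s$ and assigns one member of $G_s$ to $s$, while a cycle that avoids $s$ does neither.
The algorithm thus replaces $H_s$ by equally many members of $G_s$ and makes no other change at $s$.
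Empty schools stay empty.
So $\mu_2$ is a match, and
\begin{gather}
\mu_2^{-1}(s)\sim_s\mu_1^{-1}(s)\quad\text{for every school } s, \tag{T2}\label{T2}\\
\text{each student in } G_s\cap\mu_2^{-1}(s) \text{ lies on an executed cycle through } s. \tag{T3}\label{T3}
\end{gather}

\begin{theorem}[\citealp{doe2025}]\label{thm}
For every school choice problem as defined in Section~\ref{sec:model}, and every choice of cycles in Algorithm~\ref{alg:TTC}, the match $\mu_2$ belongs to the unified core.
\end{theorem}

Between-group blocks are ruled out at once by Lemma~\ref{lem:DA}, \eqref{T1} and \eqref{T2}.
For a within-group block by $A$ with $\nu$, the proof in the Appendix tracks a single property of a school $t$, namely $H_t\subseteq A$.
By \eqref{W2}, this property holds wherever $A$ sends a student who was not there under $\mu_1$.
In particular, it holds at the school $s$ wanted by the first strict gainer to leave.
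On a cycle executed before she leaves, the property passes from each school to the next, because the student between them is in $A$ and must have the same assignment under $\nu$ as under $\mu_2$.
Thus $\nu$ agrees with $\mu_2$ on every executed cycle through $s$, and admitting the gainer as well violates \eqref{W1}.

\section{Discussion}\label{sec:disc}

I first explain why the proof keeps track of all the holders of a school, and not of one owner per seat.
I then note which parts of the algorithm it leaves unused.

\begin{example}\label{ex}
This problem is built around Example~5 of \citet{st2026}.
School $a$ has one seat and school $b$ has two.
Each school puts all four students in one priority group.
The acceptable schools and the within-group priorities are, from best to worst,
\[
\begin{array}{c|c|c|c}
\succ_1&\succ_2&\succ_3&\succ_4\\ \hline
b&a&a&a\\
a&b&b&
\end{array}
\qquad\qquad
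\begin{array}{ll}
\succ_a^*: & 1,\,4,\,2,\,3\\
\succ_b^*: & 2,\,3,\,1,\,4.
\end{array}
\]
The DA places student $1$ at $a$, places $2$ and $3$ at $b$, and leaves $4$ unmatched.
The TTC executes $a\to1\to b\to2\to a$ and then $b\to3\to b$.

Suppose that $1$ and $3$ instead swap their DA seats, while $2$ stays at $b$.
Compared with $\mu_2$, student $3$ gains and student $1$ is indifferent.
Condition \eqref{W1} holds, and each of the two takes a seat owned by the other.
So $\{1,3\}$ would block $\mu_2$ in a housing market with endowments $\mu_1$.
It is not a within-group block, because \eqref{W2} lets $1$ enter $b$ only if \emph{both} holders of $b$ join the coalition, and $2$ will not give up $a$.
\end{example}

The example also marks a delicate point in the original proof.
Its last step asserts that each student on the constructed cycle leaves no earlier than the owner of the seat she takes, on the ground that she points to that owner's school.
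Here $1$ points to the school of $3$ and yet leaves before $3$, so that step needs a further argument when schools have several seats.
The present proof compares departure times only for a strict gainer, whose desired school must already be inactive when she leaves.

Finally, the proof uses the DA only through Lemma~\ref{lem:DA}, and it never uses which active holder a school points to.
Theorem~\ref{thm} therefore remains true, with the same proof, if $\mu_1$ is any individually rational and fair match and each active school points to any one of its active holders.
Likewise, \eqref{W2} is applied only when its right side is zero, so it does not matter whether a student who interrupts several members is counted once or several times.
The argument does not address Doe's question of how to find a constrained efficient match.

\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:DA}]
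Student $i$ applies in order of preference and is never rejected by the choice $i$, so $\mu_1(i)\succsim_i i$.
If $s\succ_i\mu_1(i)$, then $s$ rejected $i$ while keeping $q_s$ applicants above her.
A school never rejects one of its $q_s$ highest current applicants, so from then on $s$ always has at least $q_s$ applicants above $i$.
At the end it has no others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $A$ prefer $\nu$ to $\mu_2$.
By \eqref{T1} and Lemma~\ref{lem:DA},
\begin{equation}\label{eq:chain}
\nu(j)\succsim_j\mu_2(j)\succsim_j\mu_1(j)\succsim_j j\qquad\text{for all } j\in A.
\end{equation}
Say that a holder \emph{leaves} in the round in which she is deactivated, and that every other student leaves after the last round.
Among the students $i\in A$ with $\nu(i)\ne\mu_2(i)$, fix one who leaves earliest, and put $s=\nu(i)$.

By \eqref{eq:chain}, $s$ is a school and $s\succ_i\mu_1(i)$.
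By Lemma~\ref{lem:DA}, $\mu_1$ fills $s$ with students $j\succsim_s i$, and by \eqref{T2} so does $\mu_2$.
Hence $A$ cannot between-group enforce $\nu$ over $\mu_2$.
Suppose that it can within-group enforce $\nu$ over $\mu_2$.

\textbf{First}, I show that
\begin{equation}\label{eq:key}
\text{if } j\in A \text{ and } t=\nu(j)\ne\mu_1(j), \text{ then } j\in G_t \text{ and } H_t\subseteq A.
\end{equation}
By \eqref{eq:chain} and Lemma~\ref{lem:DA}, $t$ is a school that $\mu_1$ fills with students $\succ_t^*$-above $j$.
By \eqref{W1} and \eqref{T2}, $\nu^{-1}(t)\sim_t\mu_1^{-1}(t)$.
The group of $j$ therefore meets $\mu_1^{-1}(t)$ and is the lowest group to do so.
Thus $j\in G_t$ and $H_t\subseteq U_t(j)$.
Also $|\nu^{-1}(t)|=q_t$, so \eqref{W2} gives $U_t(j)\subseteq A$.
This proves \eqref{eq:key}.
In particular, $i\in G_s$ and $H_s\subseteq A$.

\textbf{Second}, every executed cycle through $s$ is executed strictly before $i$ leaves.
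This is immediate if $i$ is not a holder.
If she is, then in her last round she points to $\mu_2(i)$ although $i\in G_s$ and $s\succ_i\mu_2(i)$, so $s$ is already inactive.

\textbf{Third}, $\nu$ agrees with $\mu_2$ on every such cycle.
Let $t\to j\to t'$ be two consecutive arrows of the cycle, where $t$ is a school with $H_t\subseteq A$.
Then $j\in H_t\subseteq A$, and $j$ leaves before $i$, so $\nu(j)=\mu_2(j)=t'$ by the choice of $i$.
Moreover $H_{t'}\subseteq A$: this is trivial if $t'=t$, and otherwise it follows from \eqref{eq:key} because $t=\mu_1(j)$.
Starting at $t=s$ and repeating this step reaches every student on the cycle.

\textbf{Therefore}, by \eqref{T3},
\[
G_s\cap\mu_2^{-1}(s)\;\subseteq\;G_s\cap\nu^{-1}(s).
\]
Student $i$ belongs to the right side and not to the left, yet \eqref{W1} says that the two sides have the same size.
This contradiction shows that $\mu_2$ is in the unified core.
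\end{proof}

\end{document}
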